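# Optimal transport in near-linear work and $\epsilon^{-1/2}$ depth: a proximal formulation with lazy centres

Claude

*Autonomous unpublished manuscript*

Research Report, January 2027

# 1 Reading guide

Ortiz de Haro [18] analyzes a proximal $\epsilon$-scaling algorithm for optimal transport. His main result (Lemma 4.14) is a complexity of $\tilde O(n^2/\epsilon^3)$, conditional on two unproved assumptions.

This report gives a different proximal $\epsilon$-scaling algorithm, with an unconditional analysis. It uses $\tilde O(n^2)$ operations in total, and these can be arranged in $\tilde O(\epsilon^{-1/2})$ parallel steps.

- Section 2 states the problem and the result.
- Section 3 reviews earlier work and the tools that we use.
- Section 4 presents the algorithm and its analysis, ending with the main theorem.
- Section 5 lists the limitations.

# 2 Introduction

Let $r,c\in\Delta^n$ be two distributions, and let $C\in[0,1]^{n\times n}$ be a normalized cost matrix. The set of plans is

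$$\mathcal U(r,c)=\{P\in\mathbb R_+^{n\times n}: P\mathbf 1=r,\ P^T\mathbf 1=c\}.$$

We look for $\hat P\in\mathcal U(r,c)$ with

$$\langle C,\hat P\rangle\le\min_{P\in\mathcal U(r,c)}\langle C,P\rangle+\epsilon. \tag{2.1}$$

The *work* of an algorithm is its number of arithmetic operations. Its *depth* is its running time on a parallel machine with shared memory. A Sinkhorn iteration has work $O(n^2)$ and depth $O(\log n)$, so depth plays the role of the iteration count. The notation $\tilde O$ hides powers of $\log(n/\epsilon)$.

We prove that, for $1/n\le\epsilon\le1$, a randomized algorithm solves (2.1) with

$$\tilde O(n^2)\ \text{work}\qquad\text{and}\qquad\tilde O(1/\sqrt\epsilon)\ \text{depth}.$$

Up to logarithms, this is the work needed to read $C$.

# 3 Regularized optimal transport: earlier results and tools

## 3.1 Computational complexity

| Method | Work | Depth |
|---|---|---|
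| Proximal Sinkhorn [18], conditional | $\tilde O(n^2/\epsilon^3)$ | $\tilde O(1/\epsilon^3)$ |
| Sinkhorn [11] | $\tilde O(n^2/\epsilon^2)$ | $\tilde O(1/\epsilon^2)$ |
| Jambulapati, Sidford and Tian [12]; see also [3], [6] | $\tilde O(n^2/\epsilon)$ | $\tilde O(1/\epsilon)$ |
| Parallel interior point method [4] | $\tilde O(n^2)$ | $\tilde O(\sqrt n)$ |
| **This report**, $\epsilon\ge1/n$ | $\tilde O(n^2)$ | $\tilde O(1/\sqrt\epsilon)$ |

The closest results are [12] and [4]. We improve both bounds of [12]. We also improve the depth of [4], at the same work, whenever $\epsilon\ge n^{-1+\Omega(1)}$.

Near-linear or almost-linear work alone is achieved by sequential flow algorithms [5], [8], [20]. Algebraic matching algorithms [16] have polylogarithmic depth, but need matrix inversion. For a recent proximal variant of Sinkhorn, [9] gives a stopping certificate but no rate. For unit-capacity flows on $m$ edges, the $m^{1/3+o(1)}$ iterations of [13] correspond to our exponent $1/2$ at $\epsilon=m^{-2/3}$, but each iteration processes the whole graph.

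Several ideas below come from earlier work:

- The accelerated iteration and its averaged certificate are Nesterov's [17], in the form of [1].
- Acceleration in a Laplacian norm appears in [14].
- Expanders that detect changed slacks, and sampled flow updates, appear in [5].
- The sampling argument of Lemma 4.4 is in the style of Clarkson [10].
- Regularizers centred at the iterates are those of proximal follow the regularized leader [15]. Our rule for moving the centres is the play operator from models of dry friction.

## 3.2 Three tools

"With high probability" means with probability at least $1-n^{-3}$. We take $n$ larger than an absolute constant.

**Rounding** ([2], Lemma 7). Given a matrix $P\ge0$, one computes $P'\in\mathcal U(r,c)$ with
$$\|P'-P\|_1\le2(\|P\mathbf 1-r\|_1+\|P^T\mathbf 1-c\|_1)$$
in $O(n^2)$ work and $O(\log n)$ depth.

**Linear systems** [19]. Let $H$ be a positive definite matrix that is a graph Laplacian plus a nonnegative diagonal, with $\tilde O(n)$ nonzero entries and condition number $n^{O(1)}$. With high probability one constructs a symmetric linear operator between $\frac12H^{-1}$ and $H^{-1}$. Constructing it and applying it take $\tilde O(n)$ work and $\tilde O(1)$ depth.

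**Expander decomposition** [7]. A graph has conductance at least $\phi$ if every cut has weight at least $\phi$ times the smaller total degree of its two sides. There is $\phi=1/\mathrm{polylog}(n)$ such that any graph with $2n$ vertices and $\tilde O(n)$ edges can be partitioned into induced subgraphs of conductance at least $\phi$, with at most $1/8$ of the edges between parts. This succeeds with high probability, in $\tilde O(n)$ work and $\tilde O(1)$ depth.

## 3.3 Marginals of comparable size

**Lemma 3.1.** *It suffices to solve, to additive error $n\epsilon/32$, instances with $C\in[0,1]^{n\times n}$, all $r_i,c_j\in[1,2]$, and $\sum r_i=\sum c_j$.*

*Proof:* Multiply the marginals by $n$. Split the rows into copies of mass at most 1, and add rows of mass zero to obtain exactly $2n$ rows. Do the same for the columns. Call this instance the core, and divide its costs by 8.

Add 1 to each core mass. Give each core row a new partner column of mass 1, and each core column a new partner row of mass 1. Partners are joined at cost 0, and all other new pairs have cost 1. The new instance has size $4n$, and its optimum is at most $n/8$ times the original one.

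Suppose that a plan puts mass $t$ on the new pairs of cost 1. Its core block misses each of the two core marginals by at most $2t$ in $\ell_1$. Rounding changes the block by at most $8t$, and its cost by at most $t$. We thus get a core plan of no greater cost. Merging the copies and rescaling turns an error $(4n)\epsilon/32$ into $\epsilon$. □

We use this normalization from now on. The $2n$ rows and columns are called *vertices*. For a vector $u$ on the vertices and a pair $e=(i,j)$, let $(\nabla u)_e=u_i-u_j$.

Plans satisfy $\nabla^TP=b$, where $b=(r,-c)$. The slack of a dual vector $y$ is $s(y)=C-\nabla y$. If $s(y)\ge0$, the error of a plan $P$ is at most

$$\langle P,s(y)\rangle=\langle C,P\rangle-\langle b,y\rangle. \tag{3.1}$$

To *relax* a vertex $v$ by $\alpha_v\ge0$ is to decrease its coordinate by $\alpha_v$ if it is a row, and to increase it by $\alpha_v$ if it is a column. We write $u\ominus\alpha$ for the result. This adds $\alpha_i+\alpha_j$ to the slack of $(i,j)$.

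# 4 Proximal optimal transport with lazy centres

## 4.1 Motivation and algorithm

As in $\epsilon$-scaling, each stage halves the error and reuses the previous solution. We maintain a plan that contains a family of expanders, and we use them in two ways.

First, they define a norm in which an accelerated method needs only $\tilde O(\epsilon^{-1/2})$ iterations. Second, they define a proximal term that charges each vertex for moving relative to its expanders. The total charge is bounded, so each row and column of $C$ is revisited only $\tilde O(1)$ times on average.

Fix
$$\ell=\lceil2\log_2n\rceil+1,\qquad\Lambda=16\ell,\qquad\Gamma=4\ell\Lambda^2.$$
The scaling parameter $\mu$ is a power of two with $\epsilon/(64\Gamma)\le\mu\le1/16$. In particular $\mu\ge n^{-2}$. Write $m=\Gamma n\mu$.

**Definition 4.1.** A *cluster* consists of:

- a weighted graph $\omega_X\in\mathbb R_+^{n\times n}$ of total weight at most $n$, with conductance at least $\phi$ on its non-isolated vertices;
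- a nonempty set $X$ of vertices, each of weighted degree at least $1/16$;
- a power of two $\sigma_X\in[\mu,1]$, called its *scale*.

A *$\mu$-state* consists of a plan $P$, a dual vector $y$, a family of clusters, and an assignment of every pair $e$ to a cluster $X(e)$ containing both its ends. With $\sigma_e=\sigma_{X(e)}$, we require

$$\sigma_e\le s_e(y)\le4,\qquad P\ge\sum_X\frac{\mu}{\sigma_X}\omega_X,\qquad\langle P,s(y)\rangle\le m. \tag{4.1}$$

There are at most $\ell$ scales. All our states have $I:=\sum_X|X|=\tilde O(n)$, and their graphs have $\tilde O(n^2)$ edges in total. Since the marginals are at most 2, (4.1) gives, for every vertex $v$,

$$\sum_{X\ni v}\mu/\sigma_X\le32. \tag{4.2}$$

The *complete cluster* contains all vertices, has weight $1/n$ on every pair, and has scale 1. The product plan $P^\otimes=rc^T/\sum r_i$ has entries at least $1/(2n)$. Together with $y=-1$ on rows and $y=0$ on columns, they form a $1/16$-state.

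We now define the regularized subproblems. Weights $w\ge0$, supported on $\tilde O(n)$ pairs, are *admissible* if for every scale $\sigma$ and vertex $v$,

$$\sum_{\sigma_e=\sigma}w_e\le n,\qquad\sum_{e\ni v,\ \sigma_e=\sigma}w_e\le\sigma/\mu.$$

On the support of $w$, put

$$\bar f_e=\frac{\Lambda\mu w_e}{\sigma_e},\qquad h_e(f)=\Lambda\sigma_e\Big(f-\frac{f^2}{2\bar f_e}\Big),\qquad\rho_e(s)=\max_{0\le f\le\bar f_e}\{h_e(f)-fs\}.$$

Elsewhere all three are zero. The function $\rho_e$ is convex and nonnegative, with $-\bar f_e\le\rho_e'\le0$ and $\rho_e''\le\mu w_e/\sigma_e^2$. Also $\sum_eh_e(\bar f_e)\le m/8$.

A *solution of the subproblem* is a plan $P'$, a vector $y'$ with $s(y')\ge0$, and a matrix $0\le f\le\min(\bar f,P')$, such that

$$\mathcal G:=\langle P',s(y')\rangle+\sum_e\big[\rho_e(s_e(y'))-h_e(f_e)\big]\le n\mu. \tag{4.3}$$

Since $P'\ge f$, the quantity $\mathcal G$ is at least the sum of the nonnegative terms

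$$\rho_e(s_e(y'))+f_es_e(y')-h_e(f_e). \tag{4.4}$$

**Algorithm 1: one scaling stage**

**Input:** a $\mu$-state. Let $E_\sigma$ be the set of pairs of scale $\sigma$, and let $N_0$ be a large constant times $n\ell$.

For $j=1,\dots,\ell$:

1. From each nonempty $E_\sigma$, draw a uniform subset of size $N_\sigma=\min(|E_\sigma|,N_0)$, and give its pairs weight $n/N_\sigma$. Call a vertex *$\sigma$-heavy* if its weighted degree in this sample exceeds $\sigma/\mu$. Delete the sampled pairs with a $\sigma$-heavy end. This gives admissible weights $w$.
2. Compute a solution $(P^j,y^j,f^j)$ of the subproblem for $w$.
3. For each $\sigma$, apply expander decomposition to the pairs of scale $\sigma$ with $w_e>0$ and $f^j_e\ge\bar f_e/3$. Each part, weighted by $w$, gives a new cluster of scale $\max(\sigma/8,\mu/2)$. Its set $X$ consists of its vertices of degree at least $1/16$. Discard it if $X$ is empty.
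4. Remove from $E_\sigma$ every pair that (a) has a $\sigma$-heavy end, (b) has $s_e(y^j)\ge\Lambda\sigma/3$, or (c) has both ends in one cluster just created from $\sigma$.

Set

$$P^+=\frac P8+\mu P^\otimes+\frac{7/8-\mu}{\ell}\sum_jP^j,\qquad y^+=\frac y8+\frac7{8\ell}\sum_jy^j.$$

In $y^+$, relax every row by $\mu/2$, and relax a vertex by $4\sigma$ for each time it was $\sigma$-heavy.

**Output:** $P^+$, $y^+$ and the new clusters.

## 4.2 Analysis overview

The analysis has three components:

- Algorithm 1 yields a $\mu/2$-state (Section 4.3).
- A subproblem is solved in $\tilde O(\mu^{-1/2})$ iterations (Sections 4.4–4.7).
- These iterations together cost $\tilde O(n^2)$ work (Section 4.8).

The last two prove the following statement.

**Proposition 4.2.** *Given a $\mu$-state and admissible weights, a solution of the subproblem is found with high probability in $\tilde O(n^2+n/\mu)$ work and $\tilde O(\mu^{-1/2})$ depth.*

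We will use two standard properties of expanders. Write $\bar u_X$ for the mean of $u$ over $X$.

**Lemma 4.3.** *There is $\kappa_0=\tilde O(1)$ such that every cluster satisfies:*

*(a) $\sum_{v\in X}|u_v-\bar u_X|\le\kappa_0\langle\omega_X,|\nabla u|\rangle$ for all $u$.*

*(b) Given $d$ supported on $X$ with sum zero, one finds a signed matrix $\Phi$ with $|\Phi|\le\kappa_0\|d\|_\infty\omega_X$ and $\|\nabla^T\Phi-d\|_1\le\mu\|d\|_\infty$. This takes $\tilde O(|\operatorname{supp}\omega_X|)$ work and $\tilde O(1)$ depth.*

*Proof:* (a) Let $t$ be a degree-weighted median of $u$. Integrating the conductance inequality over the level sets of $u$ gives
$$\sum_v\deg(v)|u_v-t|\le\langle\omega_X,|\nabla u|\rangle/\phi.$$
Degrees on $X$ are at least $1/16$, and replacing $t$ by $\bar u_X$ loses a factor of at most 2.

(b) Let $g_0=d/\deg$, $\Phi_t=\frac12\omega_X\cdot\nabla g_t$ and $g_{t+1}=g_t-(\nabla^T\Phi_t)/\deg$, with entrywise products and quotients. This is lazy averaging, so $\|g_t\|_\infty\le16\|d\|_\infty$.

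For $\Phi=\sum_{t<T}\Phi_t$ we get $|\Phi|\le16T\|d\|_\infty\omega_X$ and $d-\nabla^T\Phi=\deg\cdot g_T$. By Cheeger's inequality, the last vector has $\ell_1$ norm at most $32n(1-\phi^2/4)^T\|d\|_\infty$. Take $T=O(\ell/\phi^2)$. □

## 4.3 Analysis of one scaling stage

**Lemma 4.4.** *Except with probability $\tilde O(n^{-3})$, Algorithm 1 yields a $\mu/2$-state. It adds $\tilde O(n)$ to $I$ and $\tilde O(n^2)$ to the number of cluster edges.*

*Proof:* We first show that each round halves each $E_\sigma$. A sampled pair that survives Step 4 is of one of three kinds.

- It has $s_e(y^j)<\Lambda\sigma/3$ and $f^j_e<\bar f_e/3$. The maximizer defining $\rho_e$ is then at least $2\bar f_e/3$, so (4.4) is at least $\Lambda^2\mu w_e/18$. By (4.3), these pairs weigh at most $18n/\Lambda^2\le n/8$.
- It joins two parts of the decomposition. These pairs weigh at most $n/8$.
- It lies in a part and has an end of degree below $1/16$ there. These pairs weigh at most $2n/16$.

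Thus at most $3/8$ of the sample survives. This suffices if the sample is all of $E_\sigma$.

Otherwise, note that the surviving subset of $E_\sigma$ is determined by a set of heavy vertices, a family of disjoint vertex sets, and the signs of at most $n^2$ fixed affine functions of $y^j\in\mathbb R^{2n}$. So there are $n^{O(n)}$ possible subsets. By Hoeffding's inequality, a fixed subset of density above $1/2$ has sample density at most $3/8$ with probability at most $e^{-N_0/32}$. A union bound proves the halving. Since $2^\ell>n^2$, every pair is eventually removed.

The new family consists of the new clusters, a fresh complete cluster, and the old clusters with $4\sigma_X\le1$, whose scales we multiply by 4. The size bounds follow.

*Slacks.* A pair of old scale $\sigma$ removed by (a) or (b) has $s_e(y^+)\ge4\sigma$. Assign it to its old cluster if that was kept, and to the complete cluster otherwise. Any other pair was removed by (c) and has $s_e(y^+)\ge\sigma/8+\mu/2$. Assign it to the corresponding new cluster.

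*Plan.* In the second condition of (4.1) at $\mu/2$, the term $P/8$ covers the old clusters and $\mu P^\otimes$ covers the complete one. The clusters of round $j$ are edge-disjoint, and on their edges

$$\frac{7/8-\mu}{\ell}P^j_e\ge\frac3{4\ell}\cdot\frac{\Lambda\mu w_e}{3\sigma}=\frac{\mu/2}{\sigma/8}\,w_e.$$

*Gap.* By (4.3), $\langle P^j,s(y^j)\rangle\le n\mu+m/8$. Each round has at most $2n\mu/\sigma$ vertices that are $\sigma$-heavy. By (3.1),

$$\langle P^+,s(y^+)\rangle\le\frac m8+\Big(n\mu+\frac m8\Big)+2n\mu+n\mu+16\ell^2n\mu\le\frac m2.$$

Finally, shift $y^+$ so that its smallest column coordinate is 0. Its row coordinates are then at most 1. Raise the rows below $-1$ to $-1$, and lower the columns above 2 to 2. No slack increases, every changed slack is still at least 1, and all slacks are now at most 4. □

## 4.4 The proximal objective

Fix a $\mu$-state and admissible weights. Let $\eta=c_0/\Gamma$, where $c_0$ is a small absolute constant. Set

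$$p=\lceil\log_2(n/\mu)\rceil,\quad\tau_e=\eta\sigma_e,\quad\gamma=\frac\eta{64p},\quad\beta=\min\Big\{\gamma,\frac\eta{4\kappa_0},\frac{\eta n}I\Big\}.$$

The numbers $p$, $1/\eta$, $1/\gamma$ and $1/\beta$ are all $\tilde O(1)$.

**The norm.** For each of the $I$ incidences $v\in X$, let $(Du)_{v,X}=(u_v-\bar u_X)/\sigma_X$. For $e=(i,j)$ we have

$$(\nabla u)_e=\sigma_e\big((Du)_{i,X(e)}-(Du)_{j,X(e)}\big). \tag{4.5}$$

Define $H$ by
$$u^THu=\sum_{v,X}\sigma_X(Du)_{v,X}^2+\|u\|_2^2.$$
Adding one star centre per cluster shows that $H$ is the Schur complement of a sparse Laplacian plus a diagonal. Hence [19] provides an operator $M^{-1}$ with $H\preceq M\preceq2H$. We write $\|u\|^2=u^TMu$ and $\|g\|_*^2=g^TM^{-1}g$.

The *$\sigma$-load* of a matrix $Q\ge0$ at a vertex $v$ is $\sum_{e\ni v,\,\sigma_e=\sigma}Q_e$. If all loads of $Q$ are at most $\lambda$, then

$$\sum_{e=(i,j)}Q_e\sigma_e\big(|(Dz)_{i,X(e)}|+|(Dz)_{j,X(e)}|\big)^2\le2\lambda\|z\|^2. \tag{4.6}$$

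**The objective.** The variable $u$ is a displacement of $y$, and $s^u=s(y+u)$. Put $a_e(u)=1-s^u_e/\tau_e$ and $x_e(u)=(a_e(u))_+^p$. We penalize small slacks by

$$\psi_e(s)=\frac{\tau_e}{p+1}\Big(1-\frac s{\tau_e}\Big)_+^{p+1}=\max_{x\ge0}\{\hat\psi_e(x)-xs\},\qquad\hat\psi_e(x)=\tau_e\Big(x-\frac p{p+1}x^{1+1/p}\Big).$$

At $s=s_e^u$ the maximizer is $x_e(u)$. With $\Psi(u)=\sum_e\psi_e(s^u_e)$, the objective is

$$F(u)=\langle P,s^u\rangle+\sum_e\rho_e(s_e^u)+\Psi(u).$$

**The proximal term.** Let $\mathrm{hub}(t)=t^2/(2\gamma)$ for $|t|\le\gamma$, and $\mathrm{hub}(t)=|t|-\gamma/2$ otherwise. For centres $\zeta\in\mathbb R^I$, put

$$R_\zeta(u)=\beta\mu\sum_{v,X}\mathrm{hub}\big((Du-\zeta)_{v,X}\big),\qquad F_\zeta=F+R_\zeta.$$

The *lazy update* at $u$ replaces $\zeta$ by the coordinatewise closest $\zeta'$ with $\|Du-\zeta'\|_\infty\le\gamma$. It satisfies

$$R_{\zeta'}(u)=R_\zeta(u)-\beta\mu\|\zeta'-\zeta\|_1. \tag{4.7}$$

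**Lemma 4.5.**

*(a) $F(0)\le2m$, and $F(u)+m\ge\langle P,|s^u|\rangle+\Psi(u)/2$.*

*(b) If $\|Du-\zeta\|_\infty\le\gamma$, then $R_\zeta(u)\le m$ and $R_\zeta(0)\le\eta(F(u)+3m)$.*

*(c) The function $\Theta=F_\zeta-\Psi$ is convex. Its partial derivatives are at most $B=3+\Lambda\ell$ in absolute value, and*
$$\Theta(u+z)\le\Theta(u)+\langle\Theta'(u),z\rangle+2\|z\|^2.$$

*Proof:* (a) We have $\Psi(0)=0$ and $\sum_e\rho_e(s^0_e)\le m/8$. Since $4P_e\le2^p$, we have $\hat\psi_e(4P_e)\ge-4P_e\tau_e$. Hence $\psi_e(s)/2\ge2P_e(-s)_+-2P_e\tau_e$. Sum over $e$, and use $\langle P,\tau\rangle\le\eta m$.

(b) The first bound follows from $\beta\mu I\le\eta m$. By Lemma 4.3(a), (4.1) and part (a),
$$\mu\|Du\|_1\le\kappa_0\langle P,|\nabla u|\rangle\le\kappa_0(F(u)+2m).$$
Now use $R_\zeta(0)\le\beta\mu(\|Du\|_1+\gamma I)$.

(c) The three terms of $\Theta$ contribute at most $2$, $\Lambda\ell$ and $64\beta\le1$ to a partial derivative, the last by (4.2). Their second derivatives in direction $z$ are at most $0$, $2\|z\|^2$ and $\|z\|^2$. For the second term, apply (4.6) to $\mu w_e/\sigma_e$, whose loads are at most 1. For the third, use $\beta\le\gamma$ and $\mu\le\sigma_X$. □

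**The table.** We cannot afford to recompute $x(u)$ in every iteration. We store a vector $\delta\in\mathbb R^I$, initially zero. To *synchronize* at $u$ is to reset $\delta_{v,X}$ to $(Du)_{v,X}$ wherever the two differ by more than $4\gamma$. We maintain

$$\bar x_e=\Big(1-\frac{s^0_e-\sigma_e(\delta_{i,X(e)}-\delta_{j,X(e)})}{\tau_e}+\frac1{8p}\Big)_+^p.$$

Treating the cases $a\ge3/8$ and $a<3/8$ separately gives

$$\big(a+\tfrac1{4p}\big)_+^p\le2a_+^p+2^{-p}. \tag{4.8}$$

So, after synchronizing at $u$,

$$x_e(u)\le\bar x_e\le2x_e(u)+\mu/n. \tag{4.9}$$

## 4.5 One iteration

The penalty $\Psi$ is smooth in our norm only where the loads of $x(u)$ are bounded. Extrapolation can violate this, so we repair the extrapolated point. Let $B_1=128(B+1)$, and let $W_0$ be the least power of two that is at least $8B_1$.

**Algorithm 2: repair**

**Input:** $\tilde u$. Set $u=\tilde u$ and $Q=0$, and synchronize.

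Process the scales $\sigma$ one after another. For each, let $W$ descend through the powers of two, from the least one that is at least $W_0$ and at least every $\sigma$-load of $\bar x$, down to $W_0$. For each $W$:

1. Let $S$ be the set of vertices where $\bar x$ has $\sigma$-load at least $W$.
2. Add $(B_1/W)x_e(u)$ to $Q_e$ for each pair of scale $\sigma$ with an end in $S$.
3. Relax each vertex of $S$ by $4\eta\sigma W^{1/p}/p$, and synchronize.

**Output:** $Q$ and the final point $\hat u=\tilde u\ominus\alpha$.

With $x=x(\hat u)$, define the affine function

$$A(u)=\Theta(\hat u)+\langle\Theta'(\hat u),u-\hat u\rangle+\sum_e\big[\hat\psi_e(x_e+Q_e)-(x_e+Q_e)s_e^u\big]. \tag{4.10}$$

It satisfies $A\le F_\zeta$ everywhere, and its gradient is $g=F_\zeta'(\hat u)+\nabla^TQ$.

**Lemma 4.6.** *Suppose that $a_e(\tilde u)\le n^{10}$ for all $e$. Then Algorithm 2 has $\tilde O(1)$ rounds, and all loads of $x(\hat u)$ are at most $W_0$. For some $\kappa_1=\tilde O(1)$,*

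$$A(\tilde u)\ge F_\zeta(\hat u)+\|\alpha\|_1,\qquad\|\nabla^TQ\|_*^2\le\kappa_1\|\alpha\|_1.$$

*Proof:* There are $O(p\log n)$ rounds per scale, and relaxations never increase $x_e(u)$.

We claim that round $W$ starts with all $\sigma$-loads of $x(u)$ at most $2W$. This holds in the first round. If it holds in round $W$, every pair of scale $\sigma$ has $a_e\le2W^{1/p}$. On those with an end in $S$, Step 3 therefore multiplies $x_e$ by at most $(1-2/p)^p\le1/4$. Vertices outside $S$ already have load below $W$. This proves the claim and the final load bound.

Write $\tilde x=x(\tilde u)$. If $Q_e>0$, then $x_e(\hat u)\le\tilde x_e/4$ and $Q_e\le2B_1\tilde x_e/W_0\le\tilde x_e/4$. On $[0,\tilde x_e/2]$, the function $t\mapsto\hat\psi_e(t)-ts_e^{\tilde u}$ has derivative

$$\tau_e(\tilde x_e^{1/p}-t^{1/p})\ge\tau_e\tilde x_e^{1/p}/(2p).$$

Since $s^{\tilde u}\le s^{\hat u}$, it follows that

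$$A(\tilde u)\ge F_\zeta(\hat u)-B\|\alpha\|_1+\frac1{2p}\sum_eQ_e\tau_e\tilde x_e^{1/p}. \tag{4.11}$$

In round $W$, each $v\in S$ has true load at least $W/4$, by (4.9). The power mean inequality and $2^p\ge4n$ give

$$\sum_{e\ni v,\,\sigma_e=\sigma}x_e(u)^{1+1/p}\ge W^{1+1/p}/8.$$

Each pair has two ends, so the round contributes at least $|S|B_1\eta\sigma W^{1/p}/(32p)$ to the last term of (4.11). This is $B+1$ times its contribution to $\|\alpha\|_1$, which proves the first inequality.

Each round adds at most $2B_1$ to a load of $Q$, and at most $2B_1\sigma|S|$ to $\sum_eQ_e\sigma_e$. Hence the loads of $Q$ are $\tilde O(1)$, and $\sum_eQ_e\sigma_e=\tilde O(\|\alpha\|_1)$. Cauchy–Schwarz with (4.5) and (4.6) gives $\langle Q,\nabla z\rangle^2\le\kappa_1\|\alpha\|_1\|z\|^2$. □

A gradient step $z$ can also have a few large entries. We absorb them with the relaxation

$$\alpha'_v(z)=\max\{\sigma_X|(Dz)_{v,X}|:\ X\ni v,\ |(Dz)_{v,X}|>\gamma\},$$

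where an empty maximum is 0.

**Lemma 4.7.** *We have $\|\alpha'(z)\|_1\le\|z\|^2/\gamma$. If all loads of $x(\hat u)$ are at most $W_0$, then for some $\kappa_2=\tilde O(1)$ and every $z$,*

$$F_\zeta\big((\hat u+z)\ominus\alpha'(z)\big)\le F_\zeta(\hat u)+\langle F_\zeta'(\hat u),z\rangle+\kappa_2\|z\|^2.$$

*Proof:* Call an entry of $Dz$ large if its absolute value exceeds $\gamma$. The sum of $\sigma_X|(Dz)_{v,X}|$ over the large entries is at most $\|z\|^2/\gamma$. This gives the first claim, and Lemma 4.5(c) then handles $\Theta$.

Let $d$ be $Dz$ with its large entries set to zero, and let $d_e=d_{i,X(e)}-d_{j,X(e)}$. The new slack of $e$ is at least $s_e^{\hat u}-\sigma_ed_e$, and $|d_e|\le2\gamma$. Write $x=x(\hat u)$. By (4.8), $\psi_e''\le2p(2x_e+2^{-p})/\tau_e$ between $s^{\hat u}_e$ and $s_e^{\hat u}-\sigma_ed_e$. Since $\psi_e$ is nonincreasing, $\Psi$ grows by at most

$$\sum_ex_e\sigma_ed_e+\frac p\eta\sum_e(2x_e+2^{-p})\sigma_ed_e^2.$$

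The first sum is at most $\langle x,\nabla z\rangle+W_0\|z\|^2/\gamma$. The second term is $\tilde O(\|z\|^2)$ by (4.6). □

Let $L=4(\kappa_1+\kappa_2)\ge1$ and $\theta=1/(\eta K)$. The number of iterations $K=\tilde O(\mu^{-1/2})$, with $K\ge1/\eta$, is fixed in Section 4.7.

**Algorithm 3: accelerated proximal iteration**

Set $u_0=\xi_0=0$ and $\zeta_0=0$. For $k=0,\dots,K-1$:

1. Repair $\tilde u_k=(1-\theta)u_k+\theta\xi_k$, obtaining $\hat u_k$, $\alpha_k$ and $Q_k$.
2. Let $Z_k=\sum_e\sigma_e\bar x_e$. Draw $N_k=\lceil2K\ell W_0Z_k/\mu\rceil$ independent pairs with probabilities $\pi_e=\sigma_e\bar x_e/Z_k$. Starting from $G_k=0$, add $x_e(\hat u_k)/(N_k\pi_e)$ to entry $e$ for each draw of $e$.
3. Let $f_{k,e}=-\rho_e'(s^{\hat u_k}_e)$ and $q_k=\beta\mu\,\mathrm{hub}'(D\hat u_k-\zeta_k)$. Set
$$Y_k=G_k+Q_k+f_k,\qquad\hat g_k=\nabla^TY_k-b+D^Tq_k,\qquad z_k=-M^{-1}\hat g_k/L.$$
4. Set $u_{k+1}=(\hat u_k+z_k)\ominus\alpha'(z_k)$ and $\xi_{k+1}=\xi_k+z_k/(2\theta)$.
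5. Obtain $\zeta_{k+1}$ from $\zeta_k$ by the lazy update at $u_{k+1}$.

The hypothesis of Lemma 4.6 always holds, by induction. For large $n$ we have $K\le n$ and $\tau_e\ge n^{-3}$. If the hypothesis has held so far, the load bounds and $\|G_k\|_1\le Z_k/\mu$ give $\|z_k\|_\infty\le\|\hat g_k\|_1\le n^4$. Thus $\|\xi_{k+1}\|_\infty\le n^6$. Both $a_e(u_{k+1})$ and $a_e(\xi_{k+1})$ are then at most $n^{10}$, and $a_e$ is affine. In particular, all random variables below are bounded.

Let $A_k$ be the function (4.10) of iteration $k$, with gradient $g_k$. Let $\mathbb E_k$ denote expectation over the draws of that iteration. Then $\mathbb E_k\hat g_k=g_k$.

By (4.5), the functional $z\mapsto(\nabla z)_e$ has squared dual norm at most $2\sigma_e$. Since $\sum_ex_e(\hat u_k)\le n\ell W_0$,

$$\mathbb E_k\|\hat g_k-g_k\|_*^2\le\frac1{N_k}\sum_e\frac{2\sigma_ex_e(\hat u_k)^2}{\pi_e}\le\frac{2Z_kn\ell W_0}{N_k}\le\frac{n\mu}K. \tag{4.12}$$

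If $Z_k=0$, there are no draws and no error.

## 4.6 Bound on the regret

Let $\bar F$, $\bar A$, $\bar g$, $\bar Y$, $\bar q$ and $f^{\rm av}$ be the averages over $k<K$ of $F(u_k)$, $A_k(0)$, $\hat g_k$, $Y_k$, $q_k$ and $f_k$. Define the total movement

$$\mathcal D=\sum_{k<K}\Big(\tfrac12\|\alpha_k\|_1+\tfrac L2\|z_k\|^2+\beta\mu\|\zeta_{k+1}-\zeta_k\|_1\Big).$$

**Lemma 4.8.** *We have $\mathbb E\bar F\le\mathbb E\bar A+4\eta m$ and $\mathbb E\bar F=O(m)$. Moreover,*

$$\mathbb E\mathcal D=\tilde O(m),\qquad\mathbb E\|\bar g\|_*^2=\tilde O(m/K^2),\qquad\sum_k\mathbb E\Psi(\hat u_k)=\tilde O(Km).$$

*Proof:* Write $F_k=F_{\zeta_k}$. Lemma 4.6 and $A_k\le F_k$ give

$$F_k(\hat u_k)+\|\alpha_k\|_1\le(1-\theta)F_k(u_k)+\theta A_k(0)+\theta\langle g_k,\xi_k\rangle. \tag{4.13}$$

Lemma 4.6 also gives $|\langle\nabla^TQ_k,z_k\rangle|\le\frac12\|\alpha_k\|_1+\frac{\kappa_1}2\|z_k\|^2$. By (4.12), $\mathbb E_k\langle g_k,z_k\rangle\le-L\,\mathbb E_k\|z_k\|^2+m/K$. So Lemma 4.7 yields

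$$\mathbb E_kF_k(u_{k+1})\le F_k(\hat u_k)+\tfrac12\|\alpha_k\|_1-\tfrac{3L}4\mathbb E_k\|z_k\|^2+m/K. \tag{4.14}$$

Expanding the square in the update of $\xi$ gives

$$L\theta^2\mathbb E_k\|\xi_{k+1}\|^2=L\theta^2\|\xi_k\|^2-\theta\langle g_k,\xi_k\rangle+\tfrac L4\mathbb E_k\|z_k\|^2. \tag{4.15}$$

Add (4.13)–(4.15), apply (4.7), and sum over $k$. Since $F_0(0)\le2m$ and $F_K(u_K)\ge-m$,

$$\mathbb E\big[\bar F/\eta+L\theta^2\|\xi_K\|^2+\mathcal D\big]\le4m+\mathbb E\bar A/\eta. \tag{4.16}$$

This gives the first claim. By Lemma 4.5 and $A_k(0)\le F_k(0)$, we have $\bar F\ge-m$ and $\bar A\le2m+\eta(\bar F+3m)$. Hence $\mathbb E\bar F=O(m)$, and the other two terms on the left of (4.16) have expectation $O(m/\eta)$. The bound on $\bar g$ follows from
$$L\theta^2\|\xi_K\|^2=K^2\|\bar g\|_*^2/(4L).$$

Finally, (4.15) gives $\sum_k\theta\,\mathbb E\langle g_k,\xi_k\rangle\le\mathbb E\mathcal D$. Summing (4.13), with $F_k(u_k)\le F(u_k)+m$, gives $\sum_k\mathbb EF(\hat u_k)\le\tilde O(Km)$. Apply Lemma 4.5(a). □

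## 4.7 Relating the regret to the stopping criterion

The average $\bar Y$ does not have the right marginals. We route most of its error through the expanders contained in $P$. The part that does not fit is quadratic in $\|\bar g\|_*$, which is why $K$ can be of order $\mu^{-1/2}$.

**Lemma 4.9.** *For a suitable $K=\tilde O(\mu^{-1/2})$, the output of Algorithm 3 gives a plan $P'$, a vector $y'$ with $s(y')\ge0$, and $0\le f\le\min(\bar f,P')$, with $\mathbb E\mathcal G\le n\mu/4$. The conversion takes $\tilde O(n^2)$ work and $\tilde O(1)$ depth.*

*Proof:* *The plan.* With $O(\log n)$ Richardson iterations preconditioned by $M^{-1}$, find $z$ with $z^THz=O(\|\bar g\|_*^2)$ and $\|\bar g-Hz\|_2\le\|\bar g\|_*$. Put $q'_{v,X}=\sigma_X(Dz)_{v,X}$, so that $Hz=D^Tq'+z$. Let $q''$ be $q'$ clipped to $[-\beta\mu,\beta\mu]$. Then

$$\|D^T(q'-q'')\|_1\le\frac2{\beta\mu}\sum_{v,X}\frac{(q'_{v,X})^2}{\sigma_X}\le\frac{2z^THz}{\beta\mu}.$$

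Since $\bar g=\nabla^T\bar Y-b+D^T\bar q$, we obtain

$$\|\nabla^T\bar Y+D^T(\bar q-q'')-b\|_1=O\Big(\sqrt n\,\|\bar g\|_*+\frac{\|\bar g\|_*^2}{\beta\mu}\Big).$$

By Lemma 4.8, the expectation of the right side is $\tilde O(n\sqrt\mu/K+n/K^2)$. We choose $K=\tilde O(\mu^{-1/2})$ to make it at most $\eta n\mu$.

The vector $D^T(\bar q-q'')$ is a sum of one vector per cluster. Each is supported on $X$, has sum zero, and has entries at most $4\beta\mu/\sigma_X$ in absolute value. Route these vectors by Lemma 4.3(b), and let $\Phi$ be the sum of the results. By (4.1), $|\Phi|\le4\beta\kappa_0P\le\eta P$. The routing error is at most $4\beta\mu I\le4\eta n\mu$.

Put
$$P^\circ=\frac{\bar Y+\Phi+\eta P}{1+\eta}\ge\frac{f^{\rm av}}{1+\eta}.$$
Round $P^\circ$ to a plan $P'$, and let $f=\min(f^{\rm av}/(1+\eta),P')$. Then $\mathbb E\|P'-P^\circ\|_1=O(\eta n\mu)$.

Recall that $0\le s^0\le4$. Each $h_e$ is concave and $\Lambda$-Lipschitz on $[0,\bar f_e]$, with $h_e(0)=0$. Therefore

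$$\mathbb E\Big[\langle P',s^0\rangle-\sum_eh_e(f_e)\Big]\le\mathbb E\Big[\langle\bar Y,s^0\rangle-\sum_eh_e(f_e^{\rm av})\Big]+O(\eta m). \tag{4.17}$$

*The dual vector.* Let $u$ be the average of $u_0,\dots,u_{K-1}$, so that $F(u)\le\bar F$. Relax each row $i$ by $\max_j(-s^u_{ij}-\tau_{ij})_+$, obtaining $u'$. This does not increase $F$: the linear term grows at rate at most 2, the penalty of the maximizing pair falls at rate at least $2^p$, and no other term grows.

Now $s^{u'}\ge-\tau\ge-\eta s^0$, so $y'=y+u'/(1+\eta)$ has $s(y')\ge0$. By convexity and $\bar F\ge-m$,

$$\langle P,s(y')\rangle+\sum_e\rho_e(s_e(y'))\le\frac{\bar F+2\eta m}{1+\eta}\le\bar F+3\eta m. \tag{4.18}$$

*The gap.* Evaluate (4.10) at 0. Use $\hat\psi_e(t)\le\eta s_e^0t$, Lemma 4.5(b), the unbiasedness of $G_k$ and the concavity of $h_e$. This gives

$$\mathbb E\bar A\le\langle P,s^0\rangle-(1-\eta)\mathbb E\langle\bar Y,s^0\rangle+\mathbb E\sum_eh_e(f_e^{\rm av})+O(\eta m).$$

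Together with Lemma 4.8 and $\bar F\ge-m$, this shows first that $\mathbb E\langle\bar Y,s^0\rangle=O(m)$, and then that

$$\mathbb E\Big[\bar F+\langle\bar Y-P,s^0\rangle-\sum_eh_e(f_e^{\rm av})\Big]\le O(\eta m). \tag{4.19}$$

By (3.1), $\langle P',s(y')\rangle=\langle P,s(y')\rangle+\langle P'-P,s^0\rangle$. So (4.17)–(4.19) give $\mathbb E\mathcal G=O(\eta m)=O(c_0n\mu)$, with an absolute constant. Take $c_0$ small enough. □

## 4.8 Bounding the number of operations

**Lemma 4.10.** *Algorithm 3 has depth $\tilde O(K)$ and expected work $\tilde O(n^2+nK^2)$.*

*Proof:* Store $\bar x$ in binary sum trees, one for each load and one for the weights $\sigma_e\bar x_e$. Building them costs $\tilde O(n^2)$. A batch of updates or draws costs $\tilde O(1)$ work per item and $\tilde O(1)$ depth. Keep each $Y_k$ as a sparse list, and add it to a single $n\times n$ array.

Each iteration then has depth $\tilde O(1)$. Its work is $\tilde O(n)$, apart from the following three items.

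*Draws.* Use (4.9) and the inequality $x\le2x^{1+1/p}+2^{-p}$. They give $Z_k=\tilde O(\Psi(\hat u_k)+n\mu)$. By Lemma 4.8,
$$\mathbb E\sum_kN_k=\tilde O(K^2m/\mu)=\tilde O(nK^2).$$

*Scans in Algorithm 2.* Each appearance of a vertex in a set $S$ costs $\tilde O(n)$ and adds at least $4\eta\mu/p$ to $\|\alpha_k\|_1$. So there are $\tilde O(\mathcal D/\mu)$ appearances.

*Resets of the table.* Resetting one entry of $\delta$ changes at most $n$ entries of $\bar x$, and costs $\tilde O(n)$. To count the resets, let $t=\alpha_k+\alpha'(z_k)$. Every point $u$ at which iteration $k$ synchronizes satisfies

$$|(Du-\zeta_{k+1})_{v,X}|\le\gamma+|(Dz_k)_{v,X}|+\frac{t_v+\bar t_X}{\sigma_X}. \tag{4.20}$$

Call $(k,v,X)$ *rough* if the last two terms add up to more than $\gamma/2$. By $\sigma_X\ge\mu$ and (4.2),

$$\sum_{v,X}(Dz_k)_{v,X}^2\le\frac{\|z_k\|^2}\mu,\qquad\sum_{v,X}\frac{t_v+\bar t_X}{\sigma_X}\le\frac{64\|t\|_1}\mu.$$

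With Lemma 4.7, this shows that there are $\tilde O(\mathcal D/\mu)$ rough triples. Each accounts for $\tilde O(1)$ resets.

Now consider two consecutive resets of one entry, in iterations $k\le k'$ that are both not rough for it. The two stored values differ by more than $4\gamma$. By (4.20), they lie within $3\gamma/2$ of the corresponding entries of $\zeta_{k+1}$ and $\zeta_{k'+1}$. So that centre moved by more than $\gamma$ in between. This happens at most $\mathcal D/(\beta\gamma\mu)$ times in total. Counting also the first reset of each entry, there are $\tilde O(n+\mathcal D/\mu)$ resets.

Since $\mathbb E\mathcal D/\mu=\tilde O(n)$, scans and resets have expected cost $\tilde O(n^2)$. □

*Proof of Proposition 4.2:* Construct $M^{-1}$. Run Algorithm 3, and abort if its work would exceed four times the bound of Lemma 4.10. Convert its output by Lemma 4.9.

Since $\mathcal G\ge0$, Markov's inequality shows that the run finishes and satisfies (4.3) with probability at least $1/2$. Condition (4.3) is checked in $O(n^2)$ work. Perform $O(\log n)$ independent runs. □

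## 4.9 Summary

**Theorem 4.11.** *Let $r,c\in\Delta^n$, $C\in[0,1]^{n\times n}$ and $1/n\le\epsilon\le1$. There is a randomized algorithm that, with probability at least $1-1/n$, returns $\hat P\in\mathcal U(r,c)$ satisfying (2.1). It has work $\tilde O(n^2)$ and depth $\tilde O(\epsilon^{-1/2})$.*

*Proof:*

1. Apply Lemma 3.1, and start from the $1/16$-state of Section 4.1.
2. Apply Algorithm 1 until $\mu\le\epsilon/(32\Gamma)$. This takes at most $\ell$ stages. By Lemma 4.4, all states have $I=\tilde O(n)$ and $\tilde O(n^2)$ cluster edges.
3. Each stage solves $\ell$ subproblems. Since $1/\mu=\tilde O(1/\epsilon)=\tilde O(n)$, Proposition 4.2 solves each in $\tilde O(n^2)$ work and $\tilde O(\epsilon^{-1/2})$ depth. The rest of a stage costs $\tilde O(n^2)$ work and $\tilde O(1)$ depth.
4. By (3.1) and (4.1), the last plan has error at most $\Gamma n\mu\le n\epsilon/32$, as Lemma 3.1 requires.
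5. The total failure probability is $\tilde O(n^{-3})$. □

For inverse-polynomial $\epsilon<1/n$, one can round the data and apply [4], whose depth $\tilde O(\sqrt n)$ is then within our bound. So work $\tilde O(n^2)$ and depth $\tilde O(\min\{\epsilon^{-1/2},\sqrt n\})$ are attained together at every inverse-polynomial accuracy.

# 5 Conclusion

The conditional bound $\tilde O(n^2/\epsilon^3)$ of [18] is replaced by an unconditional $\tilde O(n^2)$, with only $\tilde O(\epsilon^{-1/2})$ sequential steps. The expanders inside the current plan give the iteration count. The lazily centred proximal term makes the same regret inequality bound the number of row and column scans.

We have not proved the two assumptions of [18] or improved the analysis of its Sinkhorn-based algorithm. Our algorithm is randomized, stores $\tilde O(n^2)$ numbers, and is analyzed in exact arithmetic. Its logarithmic factors are large, and we make no claim about practical performance. We do not know whether near-linear work allows a depth exponent below $1/2$.

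# References

[1] Z. Allen-Zhu and L. Orecchia. Linear coupling: an ultimate unification of gradient and mirror descent. *ITCS*, 2017.

[2] J. Altschuler, J. Weed, and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.

[3] J. Blanchet, A. Jambulapati, C. Kent, and A. Sidford. Towards optimal running times for optimal transport. arXiv:1810.07717.

[4] J. van den Brand, H. Gholizadeh, Y. Jiang, and T. de Vos. Parallel minimum cost flow in near-linear work and square root depth for dense instances. *SPAA*, 2025.

[5] J. van den Brand, Y. T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song, and D. Wang. Bipartite matching in nearly-linear time on moderately dense graphs. arXiv:2009.01802.

[6] M. X. Burns and J. Liang. Log-averaged mirror prox for fast, large-scale optimal transport in linear space. arXiv:2511.11359.

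[7] D. Chen, S. Meierhans, M. Probst Gutenberg, and T. Saranurak. Parallel and distributed expander decomposition: simple, fast, and near-optimal. *SODA*, 2025.

[8] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. arXiv:2203.00671.

[9] S. J. K. Chin and M. Schiffer. Annealed Sinkhorn with momentum: certified unregularized optimal transport in linear memory. arXiv:2609.33814.

[10] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

[11] P. Dvurechensky, A. Gasnikov, and A. Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. arXiv:1802.04367.

[12] A. Jambulapati, A. Sidford, and K. Tian. A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. arXiv:1906.00618.

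[13] T. Kathuria, Y. P. Liu, and A. Sidford. Unit capacity maxflow in almost $O(m^{4/3})$ time. *FOCS*, 2020.

[14] Y. T. Lee, S. Rao, and N. Srivastava. A new approach to computing maximum flows using electrical flows. *STOC*, 2013.

[15] H. B. McMahan. Follow-the-regularized-leader and mirror descent: equivalence theorems and L1 regularization. *AISTATS*, 2011.

[16] K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

[17] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103, 2005.

[18] J. Ortiz de Haro. A proximal formulation of regularized optimal transport. Research report, supervised by G. Neu, Universitat Pompeu Fabra, 2020.

[19] R. Peng and D. A. Spielman. An efficient parallel solver for SDD linear systems. *STOC*, 2014.

[20] Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496.
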